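\documentclass[10pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\dx}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{ANOVA truncation errors and the effective dimension for dependent input variables}
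\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\subsection*{Abstract}
Many methods for high-dimensional approximation keep only the ANOVA terms with few variables. For independent inputs, Parseval's identity gives the error of this truncation. We study the error for dependent inputs. The inputs have arbitrary continuous marginals and, after a transformation of each variable, a strongly log-concave density with condition number $\kappa$. We prove an Efron--Stein inequality of every order: the squared distance of any square integrable function from an ANOVA model of order $\nu$ is bounded by a constant times the sum of the squared interaction indices on the margin of the model. The constant depends only on $\kappa$ and $\nu$. The dependence need not be weak and the function need not be smooth. We deduce that the spectrum of a pick-freeze operator splits into bands which correspond to the ANOVA orders. Hence the truncation error can be estimated to any accuracy from a number of function values that does not depend on the dimension. For Gaussian copulas we construct nonnegative sensitivity indices which give the truncation error of every model up to the factor $\kappa^{\nu+1}$, and this factor is attained.
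\end{abstract}
\textit{Keywords:} ANOVA decomposition, dependent inputs, effective dimension, variable transformations, Efron--Stein inequality

\section{Introduction}
A function of many variables can be learned from a moderate number of samples if it is close to a sum of functions of few variables. Potts and Weidensager~\cite{PW} built an approximation method on this observation. They map every variable to the torus by its distribution function, fit the wavelets that belong to ANOVA terms of low order, and discard the terms of small variance. Their analysis needs independent variables, and they name dependent inputs as the next problem. We treat the question on which the truncation rests. If the inputs are dependent, how far is a given function from the sums of functions of few variables, and how can one find this out?\\

\textbf{Motivation}\\
Let $\rho$ be the input distribution and $U$ a downward closed family of subsets of $\{1,\dots,d\}$. We write $e_U(f)$ for the distance in $L_2(\rho)$ from $f$ to the sums $\sum_{u\in U}p_u(x_u)$, and $e_\nu(f)$ if $U$ consists of all sets with at most $\nu$ elements. For independent inputs the ANOVA terms $f_u$ are orthogonal, so that
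\begin{equation}\label{eq:parseval}
e_U(f)^2=\sum_{u\notin U}\|f_u\|^2 .
\end{equation}
This identity has two consequences which make the notion of effective dimension useful in practice. First, $e_\nu(f)$ is small if the interactions of order $\nu+1$ are small, and each of them can be examined with all other variables frozen. Second, $e_\nu(f)$ can be estimated by pick-freeze sampling without fitting a model, at a cost independent of $d$, see~\cite{LO,So}.

For dependent inputs $e_U(f)$ is still defined, but~\eqref{eq:parseval} fails. A comparison with the product of the marginals loses the ratio of the two densities. This ratio typically grows exponentially with $d$, and it is unbounded already for two correlated Gaussian variables. We show that both consequences of~\eqref{eq:parseval} nevertheless persist.\\

\textbf{The approach}\\
The numbers $e_U(f)$ are not affected by transformations of single variables, so only the copula matters. We assume that some transformation leads to a density $\mathrm e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$. The \emph{interaction index} $\tau_v(f)$ is the distance from $f$ to the sums of functions each of which omits one variable in $v$. Our main result is Theorem~\ref{thm:main}. For $U$ as above with sets of size at most $\nu$ it states that
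\begin{equation}\label{eq:intro}
\max_{v\in\partial U}\tau_v(f)^2\ \le\ e_U(f)^2\ \le\ C(\kappa,\nu)\sum_{v\in\partial U}\tau_v(f)^2\qquad\text{for all } f\in L_2(\rho).
\end{equation}
Here $\partial U$ consists of the sets outside $U$ that arise from a member of $U$ by adding one variable. We prove~\eqref{eq:intro} by duality. The main step solves a Neumann problem in all but at most $\nu$ variables and differentiates the solution with respect to the remaining ones. This would require high derivatives of $V$. We obtain them by smoothing $V$ in these few variables, which changes the density only by a bounded factor.

We then consider the operator $T_\theta$ which keeps every variable with probability $\theta$ and redraws the others from their conditional distribution. Theorem~\ref{thm:bands} shows that for small $\theta$ the top of its spectrum splits into bands around $1,\theta,\theta^2,\dots$, and that the spectral projections approximate the projections onto the ANOVA models. By Corollary~\ref{cor:estimate}, one can therefore estimate $e_\nu(f)^2$ with accuracy $\eps$ from
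$$\exp\bigl(C(\kappa,\nu)\log^{\nu+1}(1/\eps)\bigr)$$
function values, in every dimension. For Gaussian copulas Theorem~\ref{thm:gauss} restores~\eqref{eq:parseval} itself up to the sharp factor $\kappa^{\nu+1}$.\\

\textbf{Related work and other approaches}\\
The ANOVA decomposition for dependent inputs goes back to Stone~\cite{St} and Hooker~\cite{Ho}, see also~\cite{CGP,Ra}. Conditions for its existence and uniqueness are given in~\cite{CGP,II}, and its structure and stability are studied in~\cite{FBGL}. The identifiability of the interaction order is discussed in~\cite{Id}. For Gaussian inputs, closedness of the ANOVA models is related to Hartz's theorem on sums of Fock spaces~\cite{Ha}. Stability constants independent of $d$ are known for additive models, under Gaussian copulas~\cite{GZ} and under density bounds that are uniform in $d$~\cite{FGL}. Such results compare a function of exactly low order with its terms. We need a statement of this kind as a tool (Proposition~\ref{prop:split}). Our theorems concern a different problem, the approximation of an arbitrary function.

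For independent inputs, $\tau_v(f)^2$ is the superset importance of Liu and Owen~\cite{LO}, and bounds for $e_\nu(f)$ by mixed derivatives appear in~\cite{HP}. For dependent inputs, Hart and Gremaud~\cite{HG} interpret total Sobol' indices as distances, and pick-freeze sampling with conditional distributions is used in~\cite{KTA}. The case $\nu=0$ of~\eqref{eq:intro} is the Efron--Stein inequality~\cite{ES}. For log-concave densities it follows from the work of Ascolani, Lavenant and Zanella on the Gibbs sampler~\cite{ALZ}. For $\nu\ge1$ we know of no earlier version of~\eqref{eq:intro} that covers these densities, even in the Gaussian case. Spectral bands for related walks were found on high-dimensional expanders~\cite{KO,GLL}, where all conditional correlations must be small. We make no such assumption.

We borrow several techniques. The Neumann problem and the Bochner identity are the $L_2$-method of~\cite{HS,BK}. The iteration over the order resembles the iterated Poincar\'e inequalities in~\cite{GSS}. The appendix uses Gaussian localization~\cite{El} and random bipartitions as in~\cite{Br}. Writing a measure as a mixture of product measures, as in Section~\ref{sec:gauss}, is also the basis of~\cite{EKZ}.\\

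\textbf{Outline}\\
Section~\ref{sec:pre} introduces the distributions and the indices. Section~\ref{sec:box} collects estimates in weighted spaces of mixed smoothness. Section~\ref{sec:main} proves~\eqref{eq:intro}, and Section~\ref{sec:dim} applies it to the effective dimension. Section~\ref{sec:gauss} treats Gaussian copulas. Appendix~\ref{sec:app} contains the proof of Proposition~\ref{prop:split} on a box.

\section{Preliminaries}\label{sec:pre}
\textbf{Notation}\\
We write $[d]=\{1,\dots,d\}$. For $u\subseteq[d]$ let $u^c=[d]\setminus u$, $x_u=(x_i)_{i\in u}$ and $\partial_u=\prod_{i\in u}\partial_i$. We abbreviate $u\cup\{j\}$ by $u\cup j$ and $u\setminus\{j\}$ by $u\setminus j$. Functions are real valued. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\rho)$. The notation $A\lesssim B$ means $A\le CB$ with a constant that depends only on $\kappa$ and $\nu$.

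\subsection{Input distributions and variable transformations}
\begin{definition}
Let $\kappa\ge1$ and let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a product of bounded or unbounded intervals. A probability density on $\Omega$ is \emph{$\kappa$-regular} if it is the restriction of $\mathrm e^{-V}$, where $V\in C^2(\R^d)$ and
\begin{equation}\label{eq:V}
I\preceq\nabla^2V\preceq\kappa I .
\end{equation}
The class $\cP_\kappa$ consists of the distributions of $(h_1(X_1),\dots,h_d(X_d))$, where $d$ is arbitrary, $X$ has a $\kappa$-regular density and the functions $h_i$ are strictly increasing.
\end{definition}
Thus $\cP_\kappa$ is a class of copulas with arbitrary continuous marginals. It is preserved by the transformation to the torus in~\cite{PW}. The maps $h_i$ do not change the $\sigma$-algebras generated by groups of variables. Hence it suffices to prove our results for $\kappa$-regular densities. Conditional densities of a $\kappa$-regular density, and its normalized restrictions to boxes, are again $\kappa$-regular.

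\begin{example}
A Gaussian copula belongs to $\cP_\kappa$ if its correlation matrix has condition number at most $\kappa$. For a stationary autoregression with coefficient $a\in(-1,1)$ we can take $\kappa=(1+|a|)^2/(1-|a|)^2$ in every dimension. A non-Gaussian example is $V(x)=\frac12|x|^2+\sum_{i\sim j}\psi(x_i-x_j)$ with $0\le\psi''\le b$ on a graph of maximal degree $D$. Here $\kappa=1+2bD$.
\end{example}

We use three classical facts, see~\cite{BL,BGL}. Marginals of log-concave functions are log-concave. A probability density $\mathrm e^{-\Phi}$ on a box with $\nabla^2\Phi\succeq tI$, $t>0$, satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var h\le t^{-1}\,\E|\nabla h|^2 .
\end{equation}
Finally, if $t=1$, then the $m$-th absolute central moment of a $1$-Lipschitz function is bounded by a constant that depends only on $m$.

\subsection{ANOVA models and interaction indices}
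Let $\cH_u\subseteq L_2(\rho)$ be the space of functions that depend only on $x_u$. The orthogonal projection $E_u$ onto $\cH_u$ is the conditional expectation given $x_u$.
\begin{definition}
An \emph{ANOVA model} is a nonempty family $U$ of subsets of $[d]$ that contains all subsets of its members. Its \emph{order} is $\max_{u\in U}|u|$, and its \emph{margin} is $\partial U=\{u\cup j: u\in U,\ j\in[d]\}\setminus U$. For $f\in L_2(\rho)$ and $v\subseteq[d]$ we define
$$\cH_U=\sum_{u\in U}\cH_u,\qquad e_U(f)=\dist(f,\cH_U),\qquad \cN_v=\sum_{i\in v}\cH_{[d]\setminus i},\qquad \tau_v(f)=\dist(f,\cN_v),$$
where $\cN_\varnothing=\{0\}$. For $U_\nu=\{u:|u|\le\nu\}$ we write $e_\nu=e_{U_\nu}$.
\end{definition}
The index $\tau_v(f)$ comes from a least squares problem in the variables $x_v$ alone, with the others frozen. For instance $\tau_{\{i\}}(f)^2=\E\Var(f\mid x_{[d]\setminus i})$ is the unnormalized total Sobol' index. We will often use that
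\begin{equation}\label{eq:incl}
\cH_u\subseteq\cN_v\quad\text{if } v\not\subseteq u .
\end{equation}
The \emph{effective dimension} of $f$ at level $\delta$ is the smallest $\nu$ with $e_\nu(f)^2\le\delta\Var f$. By~\eqref{eq:parseval} this is the usual superposition dimension if the inputs are independent, see~\cite[Section 7]{PW}.

\section{Weighted function spaces on a box}\label{sec:box}
In this section $\Omega$ is a compact box and $\rho=\mathrm e^{-V}$ is $\kappa$-regular. Then $L_2(\rho)$ and $L_2(\Omega)$ coincide as topological vector spaces. By the classical ANOVA decomposition, every sum of spaces $\cH_u$ is therefore closed. We use this comparison only qualitatively.

We first gain derivatives of $V$ in a few variables.
\begin{lemma}\label{lem:smooth}
Let $|w|\le\nu$. There is $\tilde V\in C^\infty(\R^d)$ which satisfies~\eqref{eq:V}, $0\le\tilde V-V\le(\nu+1)/2$ and
\begin{equation}\label{eq:smooth}
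|\nabla\partial_b\tilde V|\le\kappa^\nu\qquad\text{for all }\varnothing\ne b\subseteq w .
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde V(x)=\E V(x+Z)$. The $Z_i$ are independent centered Gaussian variables with variance $1/\kappa$ for $i\in w$ and $1/(d\kappa)$ otherwise. Averaging preserves~\eqref{eq:V}, and Taylor's formula gives $0\le\tilde V-V\le\frac\kappa2\E|Z|^2\le(\nu+1)/2$. For $i\in b$, Gaussian integration by parts yields
$$\nabla\partial_b\tilde V(x)=\E\Bigl[\nabla\partial_iV(x+Z)\prod_{l\in b\setminus i}\kappa Z_l\Bigr].$$
The norm of this vector is at most $\kappa^{(|b|+1)/2}\le\kappa^\nu$.
\end{proof}
Replacing $V$ by $\tilde V$ changes all norms, and hence all distances to subspaces, by factors that depend only on $\nu$. The normalization of the density plays no role in our inequalities.

Let $\mu=\mathrm e^{-\Phi}$ with $\Phi\in C^\infty(\Omega)$. We define the commuting operators and the mixed Sobolev norms
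$$\partial_i^*g=-\mu^{-1}\partial_i(g\mu)=-\partial_ig+g\,\partial_i\Phi,\qquad \partial_v^*=\prod_{i\in v}\partial_i^*,\qquad \|g\|_v=\sum_{a\subseteq v}\|\partial_ag\|_{L_2(\mu)} .$$
The \emph{$i$-faces} of $\Omega$ are the two faces on which $x_i$ is constant. Let $\mathcal D_v$ be the closure, in the norm $\|\cdot\|_v$, of the smooth functions that vanish on the $i$-faces for all $i\in v$.

\begin{lemma}\label{lem:norm}
Assume that $1\le\partial_i^2\Phi\le K$ for $i\in v$, and $|\partial_b\Phi|\le K$ for $b\subseteq v$ with $|b|\ge2$. Then for $\phi\in\mathcal D_v$ the function $\partial_v^*\phi$ is orthogonal to $\cN_v$ in $L_2(\mu)$, and
$$C^{-1}\|\phi\|_v\le\|\partial_v^*\phi\|_{L_2(\mu)}\le C\|\phi\|_v ,$$
where $C$ depends only on $K$ and $|v|$.
\end{lemma}
\begin{proof}
All norms in this proof refer to $\mu$, and we may assume that $\phi$ is smooth. For $i\in v$ the function $\mu\,\partial_v^*\phi=\pm\partial_v(\phi\mu)$ has integral zero with respect to $x_i$. This gives the orthogonality.

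Let $g$ be smooth and zero on the $i$-faces, and let $a\subseteq v\setminus i$. Then $\partial_ag$ also vanishes on these faces. Integration by parts and the Leibniz rule give
$$\|\partial_i^*\partial_ag\|^2=\|\partial_i\partial_ag\|^2+\int(\partial_ag)^2\,\partial_i^2\Phi\;\mu\dx x,\qquad
\|\partial_a\partial_i^*g-\partial_i^*\partial_ag\|\le K\sum_{b\subsetneq a}\|\partial_bg\| .$$
By the first relation $\|\partial_i^*\partial_ag\|$ is equivalent to $\|\partial_i\partial_ag\|+\|\partial_ag\|$. By the second relation and induction on $|a|$, the norm $\|\partial_i^*g\|_a$ is equivalent to $\|g\|_{a\cup i}$. The operator $\partial_i^*$ preserves zero values on the $l$-faces for $l\ne i$. So we can apply this equivalence once for every $i\in v$, starting with $a=\varnothing$.
\end{proof}

Next we fix $w\subsetneq[d]$ and write $z=x_{w^c}$. For smooth $V$ and $\mu=\rho$ we consider
$$L=\sum_{j\notin w}\partial_j^*\partial_j=-\Delta_z+\nabla_zV\cdot\nabla_z .$$
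This operator acts on $z$ and depends on the parameter $x_w$. Its domain $\mathcal X$ is the closure in $H^2(\Omega_{w^c})$ of the cosine polynomials, i.e., of the span of the Neumann eigenfunctions of the Laplacian on this box. The domain does not depend on $x_w$.

\begin{lemma}\label{lem:neumann}
Let $V$ be smooth. For all $x_w$ and $g\in\mathcal X$ we have
\begin{equation}\label{eq:bochner}
\int\Bigl(\sum_{i,j\notin w}(\partial_i\partial_jg)^2+|\nabla_zg|^2\Bigr)\rho\dx z\le\int(Lg)^2\rho\dx z .
\end{equation}
If $\phi\in C^\infty(\Omega)$ and $E_w\phi=0$, then there is $g\in C^\infty(\Omega_w;\mathcal X)$ with $Lg=\phi$, and $g(x_w,\cdot)=0$ whenever $\phi(x_w,\cdot)=0$.
\end{lemma}
\begin{proof}
Let $g$ be a cosine polynomial. Then $\partial_jg$ vanishes on the $j$-faces, and so does $\partial_i\partial_jg$ for $i\ne j$. We use $\partial_i\partial_j^*-\partial_j^*\partial_i=\partial_i\partial_jV$ and integrate by parts twice, without boundary terms. This gives
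$$\int(\partial_i^*\partial_ig)(\partial_j^*\partial_jg)\,\rho\dx z=\int\bigl((\partial_i\partial_jg)^2+\partial_i\partial_jV\,\partial_ig\,\partial_jg\bigr)\rho\dx z .$$
Summation over $i,j$ and~\eqref{eq:V} prove~\eqref{eq:bochner}, which extends to $\mathcal X$ by continuity.

Cosine expansions show that $1-\Delta_z\colon\mathcal X\to L_2(\Omega_{w^c})$ is an isomorphism. The operator $L$ is a compact perturbation of it and thus has index zero. By~\eqref{eq:bochner} its kernel consists of the constants. Since $\int Lg\,\rho\dx z=0$, its range consists of all functions with conditional mean zero. Hence $(g,c)\mapsto Lg+c$ is an isomorphism from $\{g\in\mathcal X:\int g\dx z=0\}\times\R$ onto $L_2(\Omega_{w^c})$. This map depends smoothly on $x_w$, and so does its inverse. We apply the inverse to $\phi(x_w,\cdot)$ and obtain $c=0$ because $E_w\phi=0$.
\end{proof}

\section{First Setting: The truncation error for log-concave inputs}\label{sec:main}
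We now state the Efron--Stein inequality of arbitrary order.
\begin{theorem}\label{thm:main}
Let $\rho\in\cP_\kappa$ and let $U$ be an ANOVA model of order at most $\nu$. Then every $f\in L_2(\rho)$ satisfies
$$\max_{v\in\partial U}\tau_v(f)^2\le e_U(f)^2\le C(\kappa,\nu)\sum_{v\in\partial U}\tau_v(f)^2 .$$
In particular, $e_\nu(f)^2\le C(\kappa,\nu)\sum_{|v|=\nu+1}\tau_v(f)^2$. The constant does not depend on $d$, on the model or on the marginal distributions.
\end{theorem}
The left inequality follows from~\eqref{eq:incl}. We prove the right one first on a compact box.

\subsection{Bounded domains}
The following lemma is the main step. It says that if the interaction of the variables in $w$ hardly changes with any single further variable, then it is close to the interaction of a function of $x_w$ alone.
\begin{lemma}\label{lem:key}
Let $\rho$ be $\kappa$-regular on a compact box and $|w|\le\nu$. Then for all $f\in L_2(\rho)$
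$$\min_{h\in\cH_w}\tau_w(f-h)^2\lesssim\sum_{j\notin w}\tau_{w\cup j}(f)^2 .$$
\end{lemma}
\begin{proof}
The left-hand side is the squared distance from $f$ to the closed space $\cH_w+\cN_w$. It is zero for $w=[d]$, so let $w\ne[d]$. By Lemma~\ref{lem:smooth} we may assume that $V$ is smooth and satisfies~\eqref{eq:smooth}. Then Lemma~\ref{lem:norm} applies to $\mu=\rho$, both with $v=w$ and with $v=w\cup j$ for every $j\notin w$.

A function $r$ is orthogonal to $\cH_w+\cN_w$ if and only if $r\rho$ has integral zero with respect to $z=x_{w^c}$ and with respect to each $x_i$, $i\in w$. These functions $r\rho$ form a tensor product of spaces of functions with mean zero. So they can be approximated by finite sums of products $\zeta(z)\prod_{i\in w}\eta_i'(x_i)$, where $\zeta$ is smooth with $\int\zeta\dx z=0$ and $\eta_i$ is smooth with compact support in the interior of $\Omega_i$. Hence a dense subset of the orthogonal complement consists of functions
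$$r=\partial_w^*\phi,\qquad \phi\in C^\infty(\Omega),\qquad E_w\phi=0,$$
where $\phi$ vanishes near the $i$-faces for $i\in w$. We fix such an $r$. Lemma~\ref{lem:norm} gives $\|\phi\|_w\lesssim\|r\|$.

Let $g$ be the solution of $Lg=\phi$ from Lemma~\ref{lem:neumann}. The partial sums of its cosine expansion in $z$ show that $\partial_jg\in\mathcal D_{w\cup j}$ for $j\notin w$. Therefore
\begin{equation}\label{eq:dual}
r=\sum_{j\notin w}r_j,\qquad r_j=\partial_{w\cup j}^*\,\partial_jg\ \perp\ \cN_{w\cup j} .
\end{equation}
To estimate these functions we differentiate the equation for $g$. For $a\subseteq w$ we have $\partial_ag(x_w,\cdot)\in\mathcal X$ and
$$L\partial_ag=\partial_a\phi-\sum_{\varnothing\ne b\subseteq a}\nabla_z\partial_bV\cdot\nabla_z\partial_{a\setminus b}\,g .$$
Put $G_a^2=\sum_{j\notin w}\bigl(\|\partial_j^2\partial_ag\|^2+\|\partial_j\partial_ag\|^2\bigr)$. We integrate~\eqref{eq:bochner} over $x_w$ and use~\eqref{eq:smooth} to get
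$$G_a\le\|L\partial_ag\|\le\|\partial_a\phi\|+\kappa^\nu\sum_{b\subsetneq a}G_b .$$
No factor depending on $d$ appears here, because~\eqref{eq:smooth} bounds the Euclidean norm of the whole gradient. Induction on $|a|$ gives $G_a\lesssim\|\phi\|_w\lesssim\|r\|$. By Lemma~\ref{lem:norm},
$$\sum_{j\notin w}\|r_j\|^2\lesssim\sum_{j\notin w}\|\partial_jg\|_{w\cup j}^2\lesssim\sum_{a\subseteq w}G_a^2\lesssim\|r\|^2 .$$
With~\eqref{eq:dual} and the Cauchy--Schwarz inequality we conclude that
$$\langle f,r\rangle\le\sum_{j\notin w}\tau_{w\cup j}(f)\|r_j\|\lesssim\Bigl(\sum_{j\notin w}\tau_{w\cup j}(f)^2\Bigr)^{1/2}\|r\| .$$
The supremum over $r$ gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} on a compact box]
We subtract terms of decreasing order, starting with $f^{(\nu+1)}=f$. Given $f^{(k+1)}$, we choose for each $w\in U$ with $|w|=k$ a function $h_w\in\cH_w$ that minimizes $\tau_w(f^{(k+1)}-h_w)$, and we put
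$$f^{(k)}=f^{(k+1)}-\sum_{w\in U,\ |w|=k}h_w,\qquad S_k=\sum_{w\in U,\ |w|=k}\tau_w(f^{(k)})^2,\qquad S_{\nu+1}=0 .$$
By~\eqref{eq:incl}, $\tau_w(f^{(k)})=\tau_w(f^{(k+1)}-h_w)$ for these $w$, and $\tau_v(f^{(k+1)})=\tau_v(f)$ for $v\notin U$. Each set $w\cup j$ belongs to $U$ or to $\partial U$, and it arises from at most $k+1$ pairs $(w,j)$. So Lemma~\ref{lem:key} yields
$$S_k\lesssim S_{k+1}+\sum_{v\in\partial U,\ |v|=k+1}\tau_v(f)^2,\qquad k=\nu,\dots,0 .$$
Since $e_U(f)^2\le\|f^{(0)}\|^2=S_0$, the theorem follows.
\end{proof}

\subsection{Unbounded domains}
To pass to the limit we have to control the single terms of an approximant. The next statement will also be used in Section~\ref{sec:dim}.
\begin{proposition}\label{prop:split}
Let $\rho\in\cP_\kappa$ and let $U$ have order at most $\nu$. Then $\cH_U$ is closed. Every $p\in\cH_U$ can be written as $p=\sum_{u\in U}p_u$ with $p_u\in\cH_u$ such that
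\begin{equation}\label{eq:split}
\sum_{u\in U}\|p_u\|^2+\sum_{w\in U}\Bigl\|\sum_{u\in U,\ u\supseteq w}p_u\Bigr\|^2\lesssim\|p\|^2 .
\end{equation}
\end{proposition}
Appendix~\ref{sec:app} proves this for compact boxes, using only Sections~\ref{sec:pre} and~\ref{sec:box} and Lemma~\ref{lem:key}.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:split} in the general case]
Let $\Omega^n$ be compact boxes that increase to the interior of $\Omega$, and let $\|\cdot\|_{(n)}$ be the norm of $L_2(\rho\mathbf 1_{\Omega^n})$. Let $p^n$ be the best approximation of $f$ from the model $U$ in this norm. Restriction to $\Omega^n$ does not increase $e_U(f)$ or $\tau_v(f)$. Hence
$$\|f-p^n\|_{(n)}\le e_U(f),\qquad \|f-p^n\|_{(n)}^2\lesssim\sum_{v\in\partial U}\tau_v(f)^2,\qquad\|p^n\|_{(n)}\le\|f\| .$$
We split $p^n=\sum_up_u^n$ according to~\eqref{eq:split} on $\Omega^n$. Along a diagonal subsequence, every $p_u^n$ converges weakly in each $L_2(\Omega^m)$ to a function $p_u$ of $x_u$. Weak lower semicontinuity and monotone convergence show that $p_u\in\cH_u$, that the left-hand side of~\eqref{eq:split} is $\lesssim\|f\|^2$, and that $p=\sum_up_u$ satisfies
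$$\|f-p\|\le\limsup_n\|f-p^n\|_{(n)} .$$
This proves the theorem. If $e_U(f)=0$, then $f=p$, which proves the proposition.
\end{proof}

\begin{remark}
If $f$ itself belongs to a model of order $m\ge\nu$, then Theorem~\ref{thm:main} can be reversed with a constant depending on $\kappa$ and $m$. Indeed, let $p$ be the difference of $f$ and its projection onto $\cH_U$. For $v\notin U$ we have $\tau_v(f)=\tau_v(p)\le\|\sum_{u\supseteq v}p_u\|$, so that~\eqref{eq:split} gives $\sum_{v\in\partial U}\tau_v(f)^2\le C(\kappa,m)\,e_U(f)^2$.
\end{remark}

\begin{remark}
The transformed wavelets of~\cite{PW} that belong to a model $U$ span a dense subspace of $\cH_U$, since periodic splines approximate continuous periodic functions uniformly. Thus $e_U(f)$ is the limit of the best approximation error as the wavelet level grows. Theorem~\ref{thm:main} bounds this limit for dependent inputs.
\end{remark}

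The case $\nu\ge1$ is not a formal consequence of the case $\nu=0$, as the next example shows.
\begin{example}
Let $X$ be uniform on the $18$ points of $\mathbb Z_3^3$ with $x_1+x_2+x_3\ne2$. The variables are pairwise independent. The support and all its slices are connected by changes of one coordinate. So an inequality of order $\nu=0$ holds for this distribution and for all its conditional distributions. A slice with fixed $x_3$ has six points, and the functions $p_1(x_1)+p_2(x_2)$ form a space of dimension five on it. Thus $\tau_{\{1,2\}}(f)=0$ imposes three linear conditions. All three pair indices therefore vanish on a space of dimension at least $9$. The additive functions have dimension $7$, so the inequality fails for $\nu=1$ with every constant.
\end{example}

\section{Computing the effective dimension}\label{sec:dim}
Let $0<\theta\le\frac12$, and let the random set $B\subseteq[d]$ contain each index independently with probability $\theta$. We define the \emph{pick-freeze operator}
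$$T_\theta=\E_B\,E_B,$$
where $\E_B$ is the expectation over $B$. It is self-adjoint and $0\preceq T_\theta\preceq I$. It is the transition operator of the stationary Markov chain $X^0,X^1,\dots$ which in each step keeps the coordinates in a new set $B$ and redraws the others from their conditional distribution. Hence $\langle f,T_\theta^nf\rangle=\E f(X^0)f(X^n)$.

Let $P_k$ be the orthogonal projection onto $\cH_{U_k}$. For independent inputs $T_\theta$ acts as $\theta^k$ on the range of $P_k-P_{k-1}$. For dependent inputs these spaces are not invariant, but the following estimates remain.

\begin{lemma}\label{lem:T}
Let $\rho\in\cP_\kappa$ and $k\le\nu$. Then for all $f\in L_2(\rho)$
$$\|T_\theta^{1/2}(I-P_k)f\|^2\lesssim\theta^{k+1}\|f\|^2,\qquad\|P_kf\|^2\lesssim\theta^{-k}\|T_\theta^{1/2}f\|^2 .$$
\end{lemma}
\begin{proof}
Put $\beta=\sqrt{\theta/(1-\theta)}$. The random variables $\chi_v=\prod_{i\in v}(\mathbf 1_{i\in B}-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal.

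Let $r=(I-P_k)f$. If $v\subseteq B$, then $\beta^{|v|}\chi_v=1$. Otherwise $E_Br\in\cN_v$ by~\eqref{eq:incl}. Therefore
$$T_\theta r-\beta^{|v|}\,\E_B[\chi_vE_Br]\in\cN_v .$$
Theorem~\ref{thm:main} and Bessel's inequality give
$$e_k(T_\theta r)^2\lesssim\sum_{|v|=k+1}\tau_v(T_\theta r)^2\le\beta^{2k+2}\,\E_B\|E_Br\|^2=\beta^{2k+2}\langle r,T_\theta r\rangle .$$
Since $r\perp\cH_{U_k}$, we also have $\langle r,T_\theta r\rangle\le\|r\|\,e_k(T_\theta r)$. Together these prove the first estimate.

For the second estimate we split $p=P_kf$ as in Proposition~\ref{prop:split}. We have $\theta^{-1}\mathbf 1_{i\in B}=1+\beta^{-1}\chi_{\{i\}}$, and so
$$g_B:=\sum_{u\subseteq B}\theta^{-|u|}p_u=\sum_{|w|\le k}\beta^{-|w|}\chi_w\sum_{u\supseteq w}p_u .$$
Thus $g_B\in\cH_B$ and $\E_Bg_B=p$, and~\eqref{eq:split} gives $\E_B\|g_B\|^2\lesssim\theta^{-k}\|p\|^2$. Consequently
$$\|p\|^2=\langle f,p\rangle=\E_B\langle E_Bf,g_B\rangle\lesssim\|T_\theta^{1/2}f\|\,\theta^{-k/2}\|p\| .\qedhere$$
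\end{proof}

\begin{theorem}\label{thm:bands}
There is $K=K(\kappa,\nu)\ge2$ such that for all $\rho\in\cP_\kappa$ and $0<\theta<K^{-2}$ the spectrum of $T_\theta$ is contained in
$$[0,K\theta^{\nu+1}]\ \cup\ \bigcup_{k=0}^\nu\,[\theta^k/K,\,K\theta^k] .$$
For $k\le\nu$, the spectral projection $\Pi_k$ of $T_\theta$ for the interval $[\theta^k/K,1]$ satisfies $\|\Pi_k-P_k\|\le2K\sqrt\theta$.
\end{theorem}
\begin{proof}
Let $K/2\ge1$ be a common constant in Lemma~\ref{lem:T}. Taking adjoints, the first estimate there gives $\|(I-P_k)T_\theta^{1/2}\|^2\le\frac K2\theta^{k+1}$. If $f$ lies in the spectral subspace of an interval $[s,s']$, we obtain
\begin{equation}\label{eq:two}
\|P_kf\|^2\le\frac{Ks'}{2\theta^k}\|f\|^2,\qquad\|(I-P_k)f\|^2\le\frac{K\theta^{k+1}}{2s}\|f\|^2\quad(s>0) .
\end{equation}
If $K\theta^{k+1}<s\le s'<\theta^k/K$, then both factors are smaller than $\frac12$, and so $f=0$. This proves the claim on the spectrum. We now apply the first bound in~\eqref{eq:two} to $[0,K\theta^{k+1}]$ and the second one to $[\theta^k/K,1]$. They show that $P_k(I-\Pi_k)$ and $(I-P_k)\Pi_k$ have norm at most $K\sqrt\theta$. The difference of these two operators is $P_k-\Pi_k$.
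\end{proof}

A polynomial in $T_\theta$ can separate the bands. The same polynomial works for the whole class $\cP_\kappa$.
\begin{corollary}\label{cor:estimate}
Let $0<\eps\le\frac12$. There are $\theta$ and numbers $q_0,\dots,q_m$, depending only on $\kappa$, $\nu$ and $\eps$, such that for all $\rho\in\cP_\kappa$ and $f\in L_2(\rho)$
$$\Bigl|e_\nu(f)^2-\sum_{n=0}^mq_n\,\E f(X^0)f(X^n)\Bigr|\le\eps\|f\|^2 .$$
If $f\in L_4(\rho)$, then an average over independent runs of the chain estimates $e_\nu(f)^2$ with root mean square error at most $2\eps\|f\|_{L_4(\rho)}^2$ from at most $\exp\bigl(C(\kappa,\nu)\log^{\nu+1}(1/\eps)\bigr)$ values of $f$.
\end{corollary}
\begin{proof}
Put $\ell=\lceil K^2(2\nu+1)\log(1/\theta)\rceil$. We take $\theta=c\,\eps^2$, where $c=c(\kappa,\nu)$ is so small that $\theta<K^{-2}$, $\ell\theta\le\frac12$ and $2K\sqrt\theta+2\ell\theta\le\eps$. Define
$$q(s)=\sum_{n=0}^mq_ns^n=\prod_{k=0}^\nu\Bigl(1-\frac s{K\theta^k}\Bigr)^{n_k},\qquad n_k=\ell^{\,\nu+1-k} .$$
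On the band $[\theta^k/K,K\theta^k]$ the bracket with index $k$ lies in $[0,1-K^{-2}]$. The brackets with smaller index lie in $[0,1]$, and those with larger index have modulus at most $\theta^{-\nu}$. Since $\sum_{l>k}n_l\le2\ell^{\,\nu-k}$, we get there
$$|q(s)|\le\exp\bigl(-\ell^{\,\nu+1-k}/K^2+2\nu\,\ell^{\,\nu-k}\log(1/\theta)\bigr)\le\theta .$$
On $[0,K\theta^{\nu+1}]$ we have $0\le1-q(s)\le\sum_k(\ell\theta)^{\nu+1-k}\le2\ell\theta$. Hence Theorem~\ref{thm:bands} gives $\|I-P_\nu-q(T_\theta)\|\le\eps$, which is the first assertion.

The degree is $m\le2\ell^{\,\nu+1}$, and $Q=\sum_n|q_n|\le2^{n_0}\prod_{k\ge1}(2\theta^{-\nu})^{n_k}$ satisfies $\log Q\lesssim\ell^{\,\nu+1}$. The random variable $f(X^0)\sum_nq_nf(X^n)$ has second moment at most $Q^2\|f\|_{L_4(\rho)}^4$. So $\lceil Q^2/\eps^2\rceil$ runs with $m+1$ function values each suffice.
\end{proof}
The corollary counts function values. It assumes that we can sample from the conditional distributions of $\rho$. Every point at which $f$ is evaluated has distribution $\rho$. Thus the method avoids the extrapolation to unlikely inputs against which~\cite[Section 3.1]{PW} warns.

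\section{Second Setting: Gaussian copulas}\label{sec:gauss}
For Gaussian copulas we obtain a two-sided estimate with the best constant. After transforming the variables we may assume that $X\sim N(0,\Sigma)$. Let $0<\lambda\le\Lambda$ be the extreme eigenvalues of $\Sigma$ and $\kappa=\Lambda/\lambda$. We write
$$X=Y+\sqrt\lambda\,Z,\qquad Y\sim N(0,\Sigma-\lambda I),\quad Z\sim N(0,I),$$
with independent $Y$ and $Z$. Given $Y$, the inputs are independent. Let $\sum_uF_u(Y,Z_u)$ be the classical ANOVA decomposition of $Z\mapsto f(Y+\sqrt\lambda Z)$ for fixed $Y$, and define
$$s_u(f)=\E\,F_u(Y,Z_u)^2 .$$
These indices are nonnegative and add up to $\|f\|^2$. For $\Sigma=I$ they equal $\|f_u\|^2$.

\begin{theorem}\label{thm:gauss}
For every ANOVA model $U$ of order at most $\nu$ and every $f\in L_2(\rho)$,
$$\sum_{u\notin U}s_u(f)\le e_U(f)^2\le\kappa^{\nu+1}\sum_{u\notin U}s_u(f) .$$
For all $\kappa$ and $\nu$ the factor $\kappa^{\nu+1}$ is attained.
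\end{theorem}
\begin{proof}
Subtracting $p\in\cH_U$ from $f$ does not change $F_u$ for $u\notin U$. This gives the left inequality.

For the right inequality we use the Wiener chaos expansion, see~\cite{Ja}. We equip $(\R^d)^{\otimes k}$ with the scalar product given by the matrix $\Sigma^{\otimes k}$ and put
$$J(a)=(k!)^{-1/2}\sum_{i_1,\dots,i_k}a_{i_1\dots i_k}\,{:}X_{i_1}\cdots X_{i_k}{:}\,,$$
where the colons denote Wick products. Then $\|J(a)\|\le\|a\|$, with equality for symmetric $a$, and $f$ is an orthogonal sum $\sum_kJ(a^k)$ with symmetric tensors $a^k$.

We insert $X_i=Y_i+\sqrt\lambda Z_i$ and expand. A factor gets the label $0$ if we choose $Y_i$ and the label $i$ if we choose $Z_i$. Wick products of independent variables factorize, and Hermite polynomials of positive degree have mean zero. So $F_u$ collects exactly the terms whose nonzero labels form the set $u$. Let $M_0=\Sigma-\lambda I$ and $M_i=\lambda\,\mathrm e_i\mathrm e_i^\top$, with the unit vectors $\mathrm e_i$. For $w\subseteq[d]$ we define the quadratic form
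$$q_w^k(a)=\sum_l a^\top(M_{l_1}\otimes\dots\otimes M_{l_k})\,a,$$
where the sum runs over all $l\in\{0,\dots,d\}^k$ with $w\cup(\{l_1,\dots,l_k\}\setminus\{0\})\notin U$. The Wiener isometry for the vector $(Y,Z)$ gives $\sum_{u\notin U}s_u(f)=\sum_kq_\varnothing^k(a^k)$.

Let $\cM_w^k$ be the span of the tensors $\mathrm e_{i_1}\otimes\dots\otimes\mathrm e_{i_k}$ with $w\cup\{i_1,\dots,i_k\}\in U$, and let $\delta_w^k(a)=\dist(a,\cM_w^k)^2$. Since $J$ maps $\cM_\varnothing^k$ into $\cH_U$, we have $e_U(f)^2\le\sum_k\delta_\varnothing^k(a^k)$. It remains to show, for all tensors and not only symmetric ones, that
\begin{equation}\label{eq:claim}
\delta_w^k\le c_w\,q_w^k,\qquad\text{where } c_w=\kappa^{\nu+1-|w|}\text{ for } w\in U\text{ and } c_w=1\text{ otherwise.}
\end{equation}
For $w\notin U$ both forms equal $\|a\|^2$. For $w\in U$ we use induction on $k$, starting from $\delta_w^0=0$.

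Write $a=\sum_i\mathrm e_i\otimes a_i$. For a matrix $M$ and a quadratic form $q$, identified with its bilinear form, put $(M\otimes q)(a)=\sum_{i,j}M_{ij}\,q(a_i,a_j)$. Let $M=\Sigma-\sum_{i\notin w}M_i$, which is positive semidefinite. Splitting by the first label gives
\begin{equation}\label{eq:rec1}
q_w^k(a)=(M\otimes q_w^{k-1})(a)+\lambda\sum_{i\notin w}q_{w\cup i}^{k-1}(a_i) .
\end{equation}
We have $\cM_{w\cup i}^{k-1}\subseteq\cM_w^{k-1}$. So we can decompose $a_i=\xi_i+\eta_i+\zeta_i$ orthogonally, with
$$\xi_i\perp\cM_w^{k-1},\qquad\eta_i\in\cM_w^{k-1}\ominus\cM_{w\cup i}^{k-1},\qquad\zeta_i\in\cM_{w\cup i}^{k-1} .$$
Here $\eta_i=0$ for $i\in w$. Moreover $\sum_i\mathrm e_i\otimes\zeta_i\in\cM_w^k$, and $\xi_i\perp\eta_j$ for all $i,j$. Using $\Sigma\preceq\Lambda I$ and $\lambda\le\Lambda$ we obtain
\begin{align}
\delta_w^k(a)&\le\sum_{i,j}\Sigma_{ij}\bigl(\langle\xi_i,\xi_j\rangle+\langle\eta_i,\eta_j\rangle\bigr)
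\le\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle+\Lambda\sum_{i\notin w}\bigl(\|\xi_i\|^2+\|\eta_i\|^2\bigr)\notag\\
&=(M\otimes\delta_w^{k-1})(a)+\kappa\lambda\sum_{i\notin w}\delta_{w\cup i}^{k-1}(a_i) .\label{eq:rec2}
\end{align}
Tensoring with $M\succeq0$ preserves inequalities between forms, and $\kappa\,c_{w\cup i}\le c_w$ for $i\notin w$. Hence~\eqref{eq:rec1}, \eqref{eq:rec2} and the induction hypothesis imply~\eqref{eq:claim}.

For sharpness take $\nu+1$ independent pairs of standard normal variables, each with correlation $(\kappa-1)/(\kappa+1)$, and let $f=\prod_{l=1}^{\nu+1}(X_{2l-1}+X_{2l})$. A set of at most $\nu$ variables misses one pair. Therefore $e_\nu(f)^2=\|f\|^2=(2\Lambda)^{\nu+1}$. The terms $F_u$ with $|u|>\nu$ add up to $\prod_l\sqrt\lambda\,(Z_{2l-1}+Z_{2l})$, whose second moment is $(2\lambda)^{\nu+1}$.
\end{proof}

The argument for the left inequality also gives $\sum_{u\supseteq v}s_u(f)\le\tau_v(f)^2$. So for Gaussian copulas Theorem~\ref{thm:main} holds with the constant $\kappa^{\nu+1}$, and it suffices to sum over the minimal sets outside $U$. We also obtain a formula with only $2^{\nu+1}$ function values per sample.

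\begin{corollary}
Give the variables independent uniform colours in $[\nu+1]$, and let $Z'$ be an independent copy of $Z$. For $a\subseteq[\nu+1]$ let $Z^a$ arise from $Z$ by taking the coordinates with colour in $a$ from $Z'$. Then
$$D_\nu(f)=2^{-\nu-1}\,\E\Bigl|\sum_{a\subseteq[\nu+1]}(-1)^{|a|}f(Y+\sqrt\lambda\,Z^a)\Bigr|^2$$
satisfies $D_\nu(f)\le e_\nu(f)^2\le(\mathrm e\kappa)^{\nu+1}D_\nu(f)$.
\end{corollary}
\begin{proof}
Fix the colours. The alternating sum annihilates $F_u$ if $u$ misses a colour. Otherwise it produces $2^{\nu+1}$ orthogonal copies of $F_u$, and the contributions of different sets $u$ are orthogonal, as in~\cite{LO}. Hence $D_\nu(f)=\sum_u\pi_us_u(f)$, where $\pi_u$ is the probability that $u$ contains all colours. We have $\pi_u=0$ for $|u|\le\nu$, and $1\ge\pi_u\ge(\nu+1)!/(\nu+1)^{\nu+1}\ge\mathrm e^{-\nu-1}$ otherwise. Now apply Theorem~\ref{thm:gauss}.
\end{proof}

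\section{Conclusion and outlook}
For well-conditioned log-concave dependence and arbitrary continuous marginals, the ANOVA truncation error of every square integrable function is controlled by low-dimensional interaction indices. It can be estimated from a number of function values that is independent of the dimension. For Gaussian copulas Parseval's formula for this error survives up to a sharp constant.

Several questions remain open. Outside the Gaussian case we have not determined the best constant, and we do not know whether the margin can be replaced by the minimal omitted sets. The cost in Corollary~\ref{cor:estimate} is quasi-polynomial in $1/\eps$, and the estimator chooses its own evaluation points. We prove no corresponding bound for a fixed data set from an unknown copula.

\begin{thebibliography}{99}
\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
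\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BK} F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.}, 64:1--31, 2020.
\bibitem{Br} R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{J. Theoret. Probab.}, 5:355--373, 1992.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{CGP} G. Chastaing, F. Gamboa and C. Prieur. Generalized Hoeffding--Sobol decomposition for dependent variables -- application to sensitivity analysis. \emph{Electron. J. Stat.}, 6:2420--2448, 2012.
\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.
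\bibitem{El} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182:1035--1051, 2022.
\bibitem{FBGL} B. Ferrere, N. Bousquet, F. Gamboa and J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422, 2026.
\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.
\bibitem{GSS} F. G\"otze, H. Sambale and A. Sinulis. Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.}, 24, 2019.
\bibitem{GZ} Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.
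\bibitem{GLL} T. Gur, N. Lifshitz and S. Liu. Hypercontractivity on high dimensional expanders. In \emph{Proc. STOC}, 2022.
\bibitem{HG} J. Hart and P. A. Gremaud. An approximation theoretic perspective of Sobol' indices with dependent variables. \emph{Int. J. Uncertain. Quantif.}, 8:483--493, 2018.
\bibitem{Ha} M. Hartz. Topological isomorphisms for some universal operator algebras. \emph{J. Funct. Anal.}, 263:3564--3587, 2012.
\bibitem{HP} M. Hegland and V. Pestov. Additive models in high dimensions. arXiv:cs/9912020.
\bibitem{HS} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74:349--409, 1994.
\bibitem{Ho} G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{J. Comput. Graph. Stat.}, 16:709--732, 2007.
\bibitem{II} M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes. Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.
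\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KO} T. Kaufman and I. Oppenheim. High order random walks: beyond spectral gap. \emph{Combinatorica}, 40:245--281, 2020.
\bibitem{KTA} S. Kucherenko, S. Tarantola and P. Annoni. Estimation of global sensitivity indices for models with dependent variables. \emph{Comput. Phys. Commun.}, 183:937--946, 2012.
\bibitem{LO} R. Liu and A. B. Owen. Estimating mean dimensionality of analysis of variance decompositions. \emph{J. Amer. Statist. Assoc.}, 101:712--721, 2006.
\bibitem{PW} D. Potts and L. Weidensager. Variable transformations in combination with wavelets and ANOVA for high-dimensional approximation. \emph{Adv. Comput. Math.}, 50, 2024. Preprint on arXiv, July 2022.
\bibitem{Ra} S. Rahman. A generalized ANOVA dimensional decomposition for dependent probability measures. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2:670--697, 2014.
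\bibitem{So} I. M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. \emph{Math. Comput. Simul.}, 55:271--280, 2001.
\bibitem{St} C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.}, 22:118--171, 1994.
\bibitem{Id} When is interaction order identifiable? arXiv:2612.32822, 2026.
\end{thebibliography}

\appendix
\section{Splitting functions of low order on a box}\label{sec:app}
We prove Proposition~\ref{prop:split} for a $\kappa$-regular density on a compact box. Let
$$\cW_u=\{f\in\cH_u:E_{u\setminus i}f=0\text{ for all } i\in u\}.$$
This is the orthogonal complement in $\cH_u$ of the closed space $\cH_{<u}=\sum_{v\subsetneq u}\cH_v$. By induction, every $p\in\cH_U$ is a sum of terms $p_u\in\cW_u$, $u\in U$. This is the decomposition of~\cite{St,Ho}.

\begin{lemma}\label{lem:upper}
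If $f_u\in\cW_u$ for $|u|\le\nu$, then $\|\sum_uf_u\|^2\lesssim\sum_u\|f_u\|^2$.
\end{lemma}
\begin{proof}
It suffices to treat $g=\sum_{|u|=k}f_u$. We use induction on $k$, for all $\kappa$-regular densities on compact boxes at once. The case $k=0$ is trivial. For $k\ge1$ the function $g$ has mean zero, so Lemma~\ref{lem:key} with $w=\varnothing$ gives
$$\|g\|^2\lesssim\sum_i\tau_{\{i\}}(g)^2\le\sum_i\Bigl\|\sum_{u\ni i}f_u\Bigr\|^2 .$$
For $u\ni i$ and almost every fixed $x_i$, the function $f_u$ lies in the space $\cW_{u\setminus i}$ of the conditional density. By induction the $i$-th summand is $\lesssim\sum_{u\ni i}\|f_u\|^2$. Each set $u$ is counted $k$ times.
\end{proof}

For the reverse inequality we localize. Let $\gamma_t$ be the density of $N(0,t^{-1}I)$, and put $\rho^y(x)=\rho(x)\gamma_t(x-y)$ for $y\in\R^d$. Then $\int\rho^y\dx y=\rho$. We write $\|\cdot\|_{\rho^y}$, $\cW_u^y$ and $\tau_u^y$ for the objects that belong to the unnormalized density $\rho^y$.

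\begin{lemma}\label{lem:almost}
There is $t=t(\kappa,\nu)$ such that for all $y$ and all $f_u\in\cW_u^y$, $|u|\le\nu$,
$$\Bigl\|\sum_uf_u\Bigr\|_{\rho^y}^2\ge\frac12\sum_u\|f_u\|_{\rho^y}^2 .$$
\end{lemma}
\begin{proof}
We normalize $\rho^y$, and all norms and expectations in this proof refer to it. Its potential has Hessian $\nabla^2V+tI$. After a dilation it is $\kappa$-regular, so Lemma~\ref{lem:upper} holds with a constant independent of $t$ and $y$.

We first bound correlations. Let $A\subseteq[d]$, let $F\in\cH_A$ have mean zero, and put $h=E_{A^c}F$. For a unit vector $\xi$ supported on $A^c$ we have
$$\xi\cdot\nabla h=-\Cov(F,\ \xi\cdot\nabla V\mid x_{A^c}).$$
The function $\xi\cdot\nabla V$ is $\kappa$-Lipschitz. So~\eqref{eq:poincare} for the conditional density gives $|\nabla h|^2\le\kappa^2t^{-1}E_{A^c}(F^2)$, and a second use of~\eqref{eq:poincare} gives $\|h\|\le\kappa t^{-1}\|F\|$. Hence
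\begin{equation}\label{eq:corr}
|\langle F,G\rangle|\le\kappa t^{-1}\|F\|\|G\|\qquad\text{for all } G\in\cH_{A^c} .
\end{equation}
The same bound holds for every conditional density of $\rho^y$.

Now $\langle f_u,f_v\rangle=0$ if $u\subsetneq v$. We group the remaining pairs $u\ne v$ by $w=u\cap v$ and by their sizes $k,l>|w|$. For a uniformly random set $A\subseteq w^c$ put
$$F_A=\sum_{|u|=k,\ w\subset u\subseteq w\cup A}f_u,\qquad G_A=\sum_{|v|=l,\ w\subset v\subseteq A^c}f_v .$$
Then
$$\sum_{|u|=k,\ |v|=l,\ u\cap v=w}\langle f_u,f_v\rangle=2^{k+l-2|w|}\,\E_A\langle F_A,G_A\rangle .$$
Given $x_w$, the functions $F_A$ and $G_A$ have mean zero and depend on disjoint variables. By the conditional version of~\eqref{eq:corr} and by Lemma~\ref{lem:upper}, the last expression is $\lesssim t^{-1}\sum_{u\supseteq w}\|f_u\|^2$ in modulus. Every $u$ has at most $2^\nu$ subsets $w$. So all off-diagonal terms together are $\lesssim t^{-1}\sum_u\|f_u\|^2$ in modulus, and we choose $t$ large.
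\end{proof}

We fix this value of $t$. The next lemma shows that localization retains a fixed part of every interaction.
\begin{lemma}\label{lem:local}
For $1\le|u|\le\nu$ and $h\in\cH_u$ we have $\dist(h,\cH_{<u})^2\lesssim\int\tau_u^y(h)^2\dx y$.
\end{lemma}
\begin{proof}
Both sides change by bounded factors under Lemma~\ref{lem:smooth} with $w=u$. So we may assume that $V$ is smooth and satisfies~\eqref{eq:smooth}. Let $\rho_u=\mathrm e^{-\Phi}$ be the marginal density of $x_u$. We check the hypotheses of Lemma~\ref{lem:norm} for it.

The function $V-\frac12|x_u|^2$ is convex, and hence so is $\Phi-\frac12|x_u|^2$. Also
$$\partial_i^2\Phi=E_u\partial_i^2V-\Var(\partial_iV\mid x_u)\le\kappa.$$
For $b\subseteq u$ with $|b|\ge2$, the derivative $\partial_b\Phi$ is a signed sum, over the partitions $\{b_1,\dots,b_m\}$ of $b$, of the conditional joint cumulants of $\partial_{b_1}V,\dots,\partial_{b_m}V$. For $m=1$ this is $E_u\partial_bV$, which is bounded by~\eqref{eq:smooth}. For $m\ge2$ the cumulant is a polynomial in central moments of functions that are $\kappa^\nu$-Lipschitz by~\eqref{eq:smooth}. So $|\partial_b\Phi|\lesssim1$.

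As in the proof of Lemma~\ref{lem:key}, the functions $r=\partial_u(\phi\rho_u)/\rho_u$ are dense in $\cW_u$, where $\phi=\phi(x_u)$ is smooth with compact support in the interior of $\Omega_u$. Lemma~\ref{lem:norm} for $\mu=\rho_u$ gives $\sum_{a\subseteq u}\|\partial_a\phi\|^2\lesssim\|r\|^2$.

Put $r_y=\partial_u(\phi\rho^y)/\rho^y$. By Lemma~\ref{lem:norm} for $\mu=\rho^y$, this function is orthogonal to $\cN_u$ in $L_2(\rho^y)$, and
$$\int\|r_y\|_{\rho^y}^2\dx y\lesssim\sum_{a\subseteq u}\int\|\partial_a\phi\|_{\rho^y}^2\dx y=\sum_{a\subseteq u}\|\partial_a\phi\|^2\lesssim\|r\|^2 .$$
The integral of $r_y\rho^y$ over $y$ and $x_{u^c}$ is $r\rho_u$. Therefore
$$\langle h,r\rangle=\int\langle h,r_y\rangle_{\rho^y}\dx y\le\int\tau_u^y(h)\,\|r_y\|_{\rho^y}\dx y\lesssim\Bigl(\int\tau_u^y(h)^2\dx y\Bigr)^{1/2}\|r\| .$$
The supremum over $r$ gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split} on a compact box]
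Let $p=\sum_{|u|\le k}p_u$ with $p_u\in\cW_u$ and $1\le k\le\nu$. For each $y$ we expand every $p_u$ into terms from the spaces $\cW_v^y$, $v\subseteq u$. For $|u|=k$ the resulting term of $p$ with index $u$ differs from $p_u$ by an element of $\cH_{<u}\subseteq\cN_u$. So its norm is at least $\tau_u^y(p_u)$. Lemmas~\ref{lem:local} and~\ref{lem:almost} give
$$\sum_{|u|=k}\|p_u\|^2\lesssim\int\sum_{|u|=k}\tau_u^y(p_u)^2\dx y\le2\int\|p\|_{\rho^y}^2\dx y=2\|p\|^2 .$$
By Lemma~\ref{lem:upper}, the remainder $\sum_{|u|<k}p_u$ has norm $\lesssim\|p\|$. Descending in $k$ we obtain $\sum_u\|p_u\|^2\lesssim\|p\|^2$. Finally, Lemma~\ref{lem:upper} yields
$$\sum_w\Bigl\|\sum_{u\supseteq w}p_u\Bigr\|^2\lesssim\sum_u2^{|u|}\|p_u\|^2\lesssim\|p\|^2 ,$$
which completes the proof of~\eqref{eq:split}.
\end{proof}

\end{document}
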